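# An Elementary Proof of the Dichotomy for Approval Voting under Representation Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Approval-Based Committee (ABC) voting selects a fixed number of candidates from ballots that list approved candidates. Yona and Kimelfeld proposed to restrict the outcome by database dependencies, and classified the case of $t$ dependencies that each require a representative for every value in a unary relation. If $t\le 2$ and keys ensure that a candidate represents at most one value per dependency, then an optimal committee under approval voting can be found in polynomial time. If $t\ge 3$ or one of these keys is absent, then even feasibility is NP-complete.

We give a short proof of this theorem in the original model, where the ballots are listed explicitly. For tractability, we adapt a known auction method: each dependency chooses a committee greedily, and weights are adjusted by one unit at a time until the two choices agree or a price exceeds a fixed bound. A single inequality justifies both outcomes. For hardness, one reduction covers all cases. The proof needs no result on network flows, matroids or linear programming. Its only external ingredient is the NP-completeness of 3-dimensional matching.

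## 1 Introduction

An Approval-Based Committee (ABC) election asks for $k$ candidates, given the set of candidates that each voter approves. Under Approval Voting (AV), we simply take the $k$ candidates with the most approvals. The task becomes harder when the committee must also represent, say, every region and every profession.

Several lines of work address such requirements. Bredereck et al. [2] studied quotas on candidate labels, and showed that additive scores can be optimized in polynomial time when the labels form two laminar families. Celis, Huang and Vishnoi [3] gave a polynomial-time algorithm for an additive rule when each candidate belongs to at most two groups, and showed that feasibility is NP-hard with three. Much earlier, White and Gillenson [9] solved the related problem of finding an optimal edge cover with a prescribed number of edges. Yona and Kimelfeld [10] expressed committee requirements as dependencies over a relational database. Their main theorem, restated here as Theorem 4.1, is a complexity dichotomy for dependencies that require representation.

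The proof in [10] has six lemmas. Hardness takes four reductions: one from set cover, one from 3-dimensional matching, and two that increase the number of dependencies. Tractability takes a greedy algorithm for one dependency and a network for two. The network has split candidates, dummy vertices and seven kinds of edges, and the optimization is left to the theorem that integral minimum-cost maximum flows can be computed in polynomial time. The alternative route noted in [10], through the result of [2], rests on weighted matroid intersection.

In this work, we show that the greedy algorithm for one dependency, run repeatedly, suffices for two. The algorithm is a three-step loop whose only subroutine is sorting, and we prove its correctness from first principles. We also replace the four hardness reductions by one.

The loop is an instance of the auction method of Fujishige and Zhang [5] and Shigeno and Iwata [8] for matroid intersection. We use the update rule and invariant as presented by Blikstad and Tu [1, Algorithm 1 and Claim 3.1]; a weighted version appears in Dudeja and Grilnberger [4]. The greedy rule and the encoding of triples as candidates are from [10]. We claim none of these ideas as new. Our contribution is the resulting proof of the dichotomy, in which a direct count replaces matroid exchange properties and the small size of approval scores makes cost scaling unnecessary.

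## 2 Preliminaries

*Approval-Based Committee voting.* An election consists of candidates $C=\{c_1,\dots,c_m\}$, a set $V$ of $n$ voters, a ballot $A(v)\subseteq C$ for each voter $v$, and a number $k$. As in [10], the input lists the ballot of every voter. A *committee* is a $k$-subset $B$ of $C$, and its AV score is
$$\mathsf{score}(B)=\sum_{v\in V}|B\cap A(v)|.$$
For $u:C\to\mathbb Z$ and $X\subseteq C$, we write $u(X)=\sum_{c\in X}u(c)$.

*Relational databases.* A database $D$ over a schema $\mathcal S$ assigns a finite relation $R^D$ to each relation symbol $R$ of $\mathcal S$. Declaring an attribute of $R$ to be a *key* restricts attention to databases in which distinct tuples of $R^D$ differ on that attribute. A *tuple-generating dependency* (TGD) is a sentence $\forall\vec x\,[\varphi(\vec x)\to\exists\vec y\,\psi(\vec x,\vec y)]$ where $\varphi$ and $\psi$ are conjunctions of relational atoms.

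## 3 ABC Voting under Constraints

In the framework of [10], an election comes with a database $D$ and a set $\Gamma$ of constraints, which may use an additional unary symbol $\mathrm{Com}$. A committee $B$ *satisfies* a constraint if the constraint holds in $D$ when $\mathrm{Com}$ is interpreted as $B$. The committee is *legal* if it satisfies all of $\Gamma$, and *winning* if it is legal and no legal committee has a higher score.

**Example 3.1.** Let $m=4$ and $k=2$, and let the ballots be $\{c_1\}$ and $\{c_1,c_3\}$. The TGD
$$\forall x\,\big[\mathsf{Region}(x)\to\exists c\,[\mathsf{LivesIn}(c,x)\wedge\mathrm{Com}(c)]\big]$$
requires a member from every region. Suppose that the regions are $\{c_1,c_2\}$ and $\{c_3,c_4\}$, and that a second TGD requires a member from each of the professions $\{c_1,c_3\}$ and $\{c_2,c_4\}$. The legal committees are $\{c_1,c_4\}$ and $\{c_2,c_3\}$, and the former wins with score 2. ∎

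## 4 Complexity Study

We consider data complexity: the schema, its keys and $\Gamma$ are fixed, and the input is $(V,C,A,k,D)$.

**Theorem 4.1** (Yona and Kimelfeld [10]). *Fix $t\ge1$ and a schema with unary symbols $R_1,\dots,R_t$ and binary symbols $S_1,\dots,S_t$, where each $S_i$ either has its first attribute as a key or is unrestricted. Let $\Gamma=\{\gamma_1,\dots,\gamma_t\}$, where $\gamma_i$ is*
$$\forall x\,\big[R_i(x)\to\exists c\,[S_i(c,x)\wedge\mathrm{Com}(c)]\big].$$

1. *If $t\le2$ and every $S_i$ has the key, then in polynomial time we can find a winning committee under AV or determine that no committee is legal.*
2. *Otherwise, deciding whether some committee is legal is NP-complete.*

The complete proof is in the Appendix. For hardness, the candidates are the triples of a 3-dimensional matching instance. Their coordinates fit either in three relations with keys or in one relation without a key, so the same reduction serves both cases.

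For tractability, we divide the weight of each candidate between the two TGDs, and let each TGD choose its best committee greedily. If only the first TGD chooses a candidate, we move some of that candidate's weight to the second. Once the choices agree, the common committee is optimal for both parts of the weight, and hence for their sum. The division has an error of at most one unit per candidate, which becomes harmless when the approval counts are multiplied by $k+1$.

In Example 3.1, the multiplied counts are $(6,0,3,0)$. The algorithm ends with the parts $(3,0,-1,0)$ for regions and $(4,0,4,1)$ for professions, and both TGDs choose $\{c_1,c_4\}$.

## 5 Concluding Remarks

We proved Theorem 4.1 with one reduction and one loop around a greedy rule. Our aim was a simpler proof, and we claim no improvement in running time. The number of rounds is polynomial because a candidate has at most $n$ approvals. In a different model, with voter multiplicities written in binary, our bound would be only pseudo-polynomial, whereas the flow algorithm of [10] would remain polynomial.

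## References

[1] J. Blikstad and T.-W. Tu. Efficient matroid intersection via a batch-update auction algorithm. arXiv:2410.14901, 2024.

[2] R. Bredereck, P. Faliszewski, A. Igarashi, M. Lackner and P. Skowron. Multiwinner elections with diversity constraints. *AAAI*, 2018. arXiv:1711.06527.

[3] L. E. Celis, L. Huang and N. K. Vishnoi. Multiwinner voting with fairness constraints. *IJCAI*, 2018. arXiv:1710.10057.

[4] A. Dudeja and M. Grilnberger. A weighted-to-unweighted reduction for matroid intersection. arXiv:2602.15702, 2026.

[5] S. Fujishige and X. Zhang. An efficient cost scaling algorithm for the independent assignment problem. *Journal of the Operations Research Society of Japan* 38(1):124–136, 1995.

[6] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103, 1972.

[7] A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica* 50(6):1483–1504, 1982.

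[8] M. Shigeno and S. Iwata. A dual approximation approach to weighted matroid intersection. *Operations Research Letters* 18(3):153–156, 1995.

[9] L. J. White and M. L. Gillenson. An efficient algorithm for minimum $k$-covers in weighted graphs. *Mathematical Programming* 8:20–42, 1975.

[10] R. Yona and B. Kimelfeld. Using database dependencies to constrain approval-based committee voting in the presence of context. arXiv:2501.16574, 2025.

## A Proof of Theorem 4.1

The *groups* of $\gamma_i$ are the sets $\{c\in C\mid (c,a)\in S_i^D\}$, one for each $a\in R_i^D$. A committee satisfies $\gamma_i$ exactly when it meets all of these groups. This can be checked in polynomial time, so the existence of a legal committee is in NP. We start with hardness.

**Lemma A.1.** *If $t\ge3$ or some $S_\ell$ has no key, then deciding whether some committee is legal is NP-hard.*

*Proof.* In 3-dimensional matching, we are given disjoint sets $X_1,X_2,X_3$ of size $k$ and a set $T\subseteq X_1\times X_2\times X_3$. It is NP-complete to decide whether some $k$ triples of $T$ are pairwise disjoint, or equivalently, cover all $3k$ elements [6].

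If some $S_\ell$ has no key, let $(i_1,i_2,i_3)=(\ell,\ell,\ell)$. Otherwise, let $(i_1,i_2,i_3)=(1,2,3)$. Take $C=T$, committee size $k$, and one arbitrary ballot. Start with empty relations. For $j=1,2,3$, insert the elements of $X_j$ into $R_{i_j}$, and insert $(c,x_j)$ into $S_{i_j}$ for every $c=(x_1,x_2,x_3)\in T$.

A relation with a key receives at most one tuple per candidate, so all keys hold. A committee is legal exactly when its $k$ triples cover $X_1\cup X_2\cup X_3$. ∎

From now on, let $t\le 2$ and let every $S_i$ have the key. We may take $t=2$, by adding empty relations $R_2$ and $S_2$ if needed. The key makes the groups of each $\gamma_i$ pairwise disjoint. If $k>m$, or a group is empty, or some $\gamma_i$ has more than $k$ groups, we report that no committee is legal. Assume that none of these happens.

Fix $i$, and let $g$ be the number of groups of $\gamma_i$. Given $u:C\to\mathbb Z$, order the candidates by decreasing $u$, breaking ties in favor of the smaller index. Call the first member of each group of $\gamma_i$ its *leader*. Call all other candidates, including those in no group, *followers*. Let $\mathsf{top}_i(u)$ be the committee formed by the $g$ leaders and the first $k-g$ followers.

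We need two properties of this rule. The second is a substitutes property in the sense of Kelso and Crawford [7].

**Lemma A.2.** *Under the above assumptions, the following hold for every $u:C\to\mathbb Z$.*

*(a) The committee $\mathsf{top}_i(u)$ maximizes $u(B)$ among the committees $B$ that satisfy $\gamma_i$.*

*(b) Lowering $u(c)$ removes no candidate other than $c$ from $\mathsf{top}_i(u)$. Equivalently, raising $u(c)$ adds no candidate other than $c$.*

*Proof.* (a) If a committee satisfies $\gamma_i$ and omits a leader, swap that leader in for a member of the same group. This preserves $\gamma_i$ and does not decrease the weight. Hence some optimal committee contains all leaders, and the best way to complete it is with the first $k-g$ followers.

(b) Let $d\neq c$ belong to $\mathsf{top}_i(u)$, and let $P$ be the set of candidates ahead of $d$. Lowering $u(c)$ either leaves $P$ unchanged or deletes $c$ from it. So if $d$ was a leader, it remains one. If $d$ was a follower, then the number of followers ahead of it,
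$$|P|-(\text{number of groups of $\gamma_i$ that meet }P),$$
was less than $k-g$. Deleting $c$ from $P$ cannot increase this number, since $c$ lies in at most one group. Thus $d$ is still chosen, as a leader or as a follower. ∎

The last lemma brings the two greedy choices to agreement.

**Lemma A.3.** *If $t\le2$ and every $S_i$ has the key, then in polynomial time we can find a winning committee under AV or determine that no committee is legal.*

*Proof.* Let $w(c)$ be $k+1$ times the number of voters who approve $c$, so that $w(B)=(k+1)\,\mathsf{score}(B)$. Start with prices $p(c)=q(c)=0$ for all $c\in C$, and repeat the following.

1. Compute $B_1=\mathsf{top}_1(w-p)$ and $B_2=\mathsf{top}_2(q)$. If $B_1=B_2$, return $B_1$.
2. Pick any $c\in B_1\setminus B_2$. If $p(c)>w(C)+k$, stop and report that no committee is legal.
3. If $q(c)=p(c)$, add 1 to $q(c)$. Otherwise, add 1 to $p(c)$.

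Step 3 alternates between the two prices of a candidate, so $0\le p\le q\le p+1$ throughout. By the test in Step 2, it is applied at most $2(w(C)+k+1)$ times to each candidate. Since $w(C)\le(k+1)mn$, the running time is polynomial.

Next, the set $B_2\setminus B_1$ never gains a member. Indeed, by Lemma A.2(b):

- raising $q(c)$ leaves $B_1$ unchanged and can add to $B_2$ only $c$, which is in $B_1$;
- raising $p(c)$ leaves $B_2$ unchanged and can remove from $B_1$ only $c$, which is not in $B_2$.

So a member of $B_2\setminus B_1$ has been there from the start and has never been picked. Therefore $p(B_2\setminus B_1)=0$.

Now let $B$ be any legal committee. After Step 1 of every round,
$$
\begin{aligned}
0\le w(B)&\le (w-p)(B)+q(B) &&\text{since } p\le q\\
&\le (w-p)(B_1)+q(B_2) &&\text{by Lemma A.2(a)}\\
&\le w(B_1)-p(B_1)+p(B_2)+k &&\text{since } q\le p+1\\
&= w(B_1)+k-p(B_1\setminus B_2) &&\text{since } p(B_2\setminus B_1)=0.
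\end{aligned}
$$

If the algorithm stops in Step 2, then the last expression is negative, so no legal $B$ exists. If it stops in Step 1, then $B_1=B_2$ satisfies both TGDs, and $w(B)\le w(B_1)+k$ for every legal $B$. Both weights are multiples of $k+1$, so $w(B)\le w(B_1)$, and $B_1$ is winning. ∎

Lemma A.3 gives part 1 of Theorem 4.1, and Lemma A.1, together with membership in NP, gives part 2.
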